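\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\allowdisplaybreaks
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\lev}{\operatorname{top}}

\begin{document}

\title{Near-Quadraticity Is Worth a Logarithm: Minimax Rates of Local Methods under Strong Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Quadraticity Is Worth a Logarithm}
\institute{}
\maketitle

\begin{abstract}
Sadchikov, Chezhegov, Beznosikov and Gasnikov analyzed Local SGD under two hypotheses: the $L$-smooth objective $F$ is a convex quadratic plus a convex $\varepsilon L$-smooth remainder, and the gradient variance is at most $\sigma^2+\rho\norm{\nabla F}^2$. We ask what any method can obtain from these hypotheses with $M$ devices, $K$ communication rounds and $H$ queries per device per round. For $\rho>0$, $\sigma=0$, $K\ge3$, strong convexity $0\le\mu\le L/2$ and unrestricted dimension, we determine the minimax error up to absolute constants in the prefactor and in the exponent. One round is worth
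\[
v=\min\Big\{H,\ pMH,\ 1+pH+\frac{\ln N}{\ln(e+\frac{\ln N}{pH})}\Big\}
\]
steps of noiseless accelerated gradient descent, where $p=\min\{1,1/\rho\}$ and $N=\min\{M,\varepsilon^{-2}\}$. Near-quadraticity therefore saves at most a logarithmic factor in rounds, and the saving stops growing at $\varepsilon^{-2}$ devices. The lower bound covers all randomized algorithms and rests on a near-quadratic gate that sparse vectors cannot open. It is matched by the best of two standard methods and an extrapolated form of Local SGD. If $\rho\ge H$, the result extends to all $\sigma>0$ after adding the usual statistical term.
\end{abstract}

\section{Introduction}

Local methods let each device make many stochastic gradient queries between communication rounds. For quadratic objectives with uniformly bounded noise this costs nothing: a single final averaging attains the optimal rate \cite{woodworth2020}. For general smooth convex objectives the number of rounds matters \cite{woodworth2021}.

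Sadchikov et al.\ \cite{source} connected the two cases by writing $F=Q+R$, where $Q$ is quadratic and the smoothness constant of $R$ is a fraction $\varepsilon$ of that of $F$. They also allowed the variance to grow as $\sigma^2+\rho\norm{\nabla F}^2$. With $T=KH$ and condition number $\kappa$, their Theorem~3 bounds the error of Local SGD by terms proportional to $\sigma^2$ plus a term that decays exponentially in
\begin{equation}\label{eq:source}
T\min\Big\{\frac1{\rho\kappa^2},\ \frac1\kappa,\ \frac1{\kappa\sqrt{(1+\varepsilon\kappa)\rho H}}\Big\}.
\end{equation}
The last entry improves polynomially as $\varepsilon$ decreases to $1/\kappa$, but it depends on $H$ even at $\varepsilon=0$. This raises two questions. How much is a small $\varepsilon$ worth to the best algorithm under such noise? Can the dependence on $H$ be removed?

We answer both by computing the minimax rate, with the dimension unrestricted, $\rho>0$ and $\mu\le L/2$. Our contributions are the following.
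\begin{itemize}
\item[(a)] We prove that no randomized algorithm gains more in a round than $O(v)$ noiseless accelerated steps, with $v$ as in the abstract (Theorem~\ref{th:lower}). For every $\varepsilon>0$ the logarithmic term of $v$ is bounded independently of $M$. This part requires a new hard function.
\item[(b)] We attain the bound for $K\ge3$, provided that $\sigma=0$ or $pH\le1+\ln N$ (Theorem~\ref{th:upper}). In particular, the logarithmic term is a gain that an algorithm can realize.
\item[(c)] For $\sigma=0$, it follows that near-quadraticity saves a factor $O(1+\ln(1/\varepsilon))$ in rounds at most. It also follows that the optimal rate depends on $H$ even for quadratics (Section~\ref{sec:discussion}).
\end{itemize}

\begin{table}[t]
\caption{Results on local methods with identical data. The last row assumes $\rho>0$, $\mu\le L/2$, $K\ge3$, and either $\sigma=0$ or $pH\le1+\ln N$. Its constants appear in both the prefactor and the exponent.}
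\centering\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Objective & Noise & Gap between bounds\\
\hline
Woodworth et al.\ \cite{woodworth2021} & convex & bounded & $\log^2M$\\
Novoselov et al.\ \cite{novoselov-int} & convex; quadratic & weak growth & $\log^2(eM)$\\
Sadchikov et al.\ \cite{source} & any $\varepsilon$, $\mu>0$ & strong growth & upper bound only\\
\textbf{This work} & any $\varepsilon$, $\mu\ge0$ & strong growth & absolute constants\\
\hline
\end{tabular}
\end{table}

\section{Related work}

Schmidt and Le Roux \cite{schmidt} studied SGD under strong growth, and Spiridonoff et al.\ \cite{spiridonoff} analyzed Local SGD under it. Vaswani et al.\ \cite{vaswani} proved accelerated rates on one device. Their method, run on a single device or on minibatches, gives the speeds $pH$ and $\min\{1,pMH\}$ per round. We rederive these two baselines only to keep the proof self-contained. Lower bounds for Local SGD itself, under bounded variance, are in \cite{woodworth2020,glasgow}.

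The closest results are lower bounds for arbitrary algorithms. Woodworth et al.\ \cite{woodworth2021} found the minimax rate under bounded variance up to a factor $\log^2M$, and conjectured that this factor can be removed. Novoselov et al.\ \cite{novoselov-int} found the rates under weak growth, for convex and for quadratic objectives, with the same kind of gap. They also treat variational inequalities under strong growth \cite{novoselov-vi}. The oracles in \cite{woodworth2021,novoselov-int} reveal new information with a small probability, as in \cite{arjevani}, and the logarithm is the lead of the luckiest device. Our quadratic instance follows this approach, which by itself determines $v$ up to a factor $\log(eM)$. What is new here is the dependence on $\varepsilon$, the instance on which a device cannot get lucky, and the algorithm that attains the logarithm.

The lower bound also uses Nesterov's chain \cite{nesterov}, random rotations \cite{woodworth2016}, random sparsification \cite{huang} and smooth convex interpolation \cite{taylor,azagra}. Tyurin \cite{tyurin} weakened the luckiest device in a nonconvex compression problem by requiring several coordinates to be found before the next one. Our gate has a similar purpose, but must leave the objective convex and nearly quadratic. The upper bound uses the scheme of Monteiro and Svaiter \cite{monteiro} and polynomial extrapolation of iterates \cite{golub,scieur}. Bullins et al.\ \cite{bullins} solved quadratic subproblems by averaging local runs, given a Hessian-vector oracle. We use gradients only.

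\section{Problem formulation}

There are $M$ devices, which minimize $F:\R^d\to\R$ starting from $x_0=0$. A query $x$ is answered by a vector $g(x,z)$, where $z\sim\mathcal D$ is drawn afresh and is not observed.

An \emph{algorithm} runs for $K$ rounds. In each round every device makes $H$ sequential queries, and we put $T=KH$. A query is any measurable function of a shared random seed, all answers from earlier rounds, and the earlier answers on the same device in the current round. The output $\hat x$ is any measurable function of the seed and all answers. The algorithm knows all parameters of the next section.

Algorithm~\ref{alg:step} is the new component of our upper bound. It takes three rounds and serves as an approximate proximal step inside the accelerated loop \eqref{eq:outer}. Its weights, which may be negative, are given in Lemma~\ref{lem:poly}.

\begin{algorithm}
\caption{Extrapolated Local SGD step}\label{alg:step}
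\begin{algorithmic}[1]
\State \textbf{Input:} point $y$; integer $j\le H/2$; weights $\pi_0,\dots,\pi_{2j}$
\State $\hat G\gets$ average of $MH$ stochastic gradients at $y$ \Comment{round 1}
\For{$m=1,\dots,M$ in parallel} \Comment{round 2}
\State $x_0^m\gets y+\sqrt{MH}\,\hat G/L$
\For{$i=0,\dots,2j-1$}
\State $g_i^m\gets$ average of $\lfloor H/(2j)\rfloor$ stochastic gradients at $x_i^m$
\State $x_{i+1}^m\gets x_i^m-g_i^m/L$
\EndFor
\EndFor
\State $x^+\gets y-\frac1{M\sqrt{MH}}\sum_{m=1}^M\sum_{i=0}^{2j}\pi_i(x_i^m-y)$
\State $\hat g\gets$ average of $MH$ stochastic gradients at $x^+$ \Comment{round 3}
\State \Return $(x^+,\hat g)$
\end{algorithmic}
\end{algorithm}

\section{Settings and Notation}

Throughout, $L,D,\rho>0$, $\sigma\ge0$, $0\le\varepsilon\le1$ and $0\le\mu\le L/2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We work under the two assumptions of \cite{source}.

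\medskip\noindent\textbf{Assumption 1 (Near-quadratic objective).}
\emph{$F=Q+R$ is $L$-smooth and has a minimizer $x_*$ with $\norm{x_*}\le D$. Here $Q$ is a $\mu_Q$-strongly convex quadratic, $R$ is $\mu_R$-strongly convex and $\varepsilon L$-smooth, $\mu_Q,\mu_R\ge0$, and $\mu_Q+\mu_R\ge\mu$.}

\medskip\noindent\textbf{Assumption 2 (Strong growth).}
\emph{For all $x$,}
\[
\E\, g(x,z)=\nabla F(x),\qquad \E\norm{g(x,z)-\nabla F(x)}^2\le\sigma^2+\rho\norm{\nabla F(x)}^2 .
\]

The oracle is written as a sample gradient in \cite{source}, but only these two conditions are used there. As in \cite{woodworth2021}, we impose nothing else on $g$. The minimax error is
\[
\Err=\sup_d\ \inf_{\text{algorithms}}\ \sup_{(F,g)}\ \E[F(\hat x)-F(x_*)],
\]
where $(F,g)$ ranges over the instances on $\R^d$ that satisfy both assumptions. Put $p=\min\{1,1/\rho\}$ and $N=\min\{M,\varepsilon^{-2}\}$, with $N=M$ if $\varepsilon=0$. Define the \emph{speed} and the \emph{statistical term} by
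\begin{align*}
v&=\min\Big\{H,\ pMH,\ 1+pH+\frac{\ln N}{\ln(e+\frac{\ln N}{pH})}\Big\},\\
\Sigma&=\min\Big\{LD^2,\ \frac{\sigma D}{\sqrt{MT}},\ \frac{\sigma^2}{\mu MT}\Big\}.
\end{align*}
An entry with $\mu$ in the denominator is dropped from a minimum when $\mu=0$. The letters $c,C$ denote positive absolute constants.

\section{Convergence Analysis}

We begin with the lower bound, which needs no relation between the parameters beyond those above.

\begin{theorem}[Lower bound]\label{th:lower}
For all $M,H,K\ge1$, $\rho>0$, $\sigma\ge0$, $\varepsilon\in[0,1]$ and $\mu\in[0,L/2]$,
\[
\Err\ \ge\ c\left(\frac{LD^2}{(1+Kv)^2}\exp\Big(-CKv\sqrt{\mu/L}\Big)+\Sigma\right).
\]
\end{theorem}

\begin{remark}
The idea is to replace each stretch of $J$ links in Nesterov's chain by many parallel paths. Each query extends each path with probability $p$, independently. Some paths are lucky, but the \emph{fraction} of lucky paths is almost the same on every device. The paths meet at a gate, which transmits nothing while fewer than about an $(\varepsilon/J)^2$ fraction of them have arrived. Such a gate changes the curvature by at most $\varepsilon L$. A round then advances at most $J$ links as soon as $\Prob(\mathrm{Bin}(H,p)\ge J-1)\lesssim(\varepsilon/J)^2$, a condition that does not involve $M$.
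\end{remark}

\begin{theorem}[Upper bound]\label{th:upper}
Let the parameters be as in Theorem~\ref{th:lower}, with $K\ge3$. Suppose that $\sigma=0$ or $pH\le1+\ln N$; the latter holds whenever $\rho\ge H$. Then
\[
\Err\ \le\ C\left(\frac{LD^2}{(1+Kv)^2}\exp\Big(-cKv\sqrt{\mu/L}\Big)+\Sigma\right).
\]
\end{theorem}

\begin{remark}
The local batches in Algorithm~\ref{alg:step} may be too small for a single run to be stable, so the iterates may grow exponentially in $j$. Their average still follows the noiseless linear recursion, up to this growth times $M^{-1/2}+\varepsilon$. The first summand is sampling error and the second is the bias caused by $R$. This is how $\min\{M,\varepsilon^{-2}\}$ enters the upper bound.
\end{remark}

\begin{remark}
For $\sigma>0$, some restriction in Theorem~\ref{th:upper} is necessary. For $\mu=0$ and $M\ge2$, Theorem~1 of \cite{woodworth2021}, applied with smoothness $\varepsilon L$, gives $\Err\ge c\min\{\varepsilon LD^2/(K\log M)^2,\sigma D/\sqrt T\}$. When $\rho\le1$, this can exceed the bound of Theorem~\ref{th:upper} by an arbitrarily large factor.
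\end{remark}

\begin{corollary}[Number of rounds]\label{cor:rounds}
Let $\sigma=0$, $\rho>0$ and $\kappa=L/\mu\in[2,\infty)$. For $0<\Delta\le c\mu D^2$, the least $K$ with $\Err\le\Delta$ is
\[
\Theta\Big(1+\frac{\sqrt\kappa}{v}\ln\frac{\mu D^2}{\Delta}\Big).
\]
\end{corollary}
\begin{proof}
Put $t=Kv/\sqrt\kappa$. Then $L/(1+Kv)^2=\mu/(\kappa^{-1/2}+t)^2$. This is at least $\mu e^{-2t}$, and it is at most $\mu$ when $t\ge1$. Now apply the two theorems. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

Let $\sigma=0$. The theorems say that the exponent \eqref{eq:source} can be raised to order $Kv/\sqrt\kappa$ by changing the method, and no further. Three consequences follow from the formula for $v$.

\emph{The value of near-quadraticity.} Decreasing $\varepsilon$ from $1$ multiplies $v$ by at most $1+\ln N\le1+2\ln(1/\varepsilon)$. The gain can be unbounded: for $\rho=H$,
\[
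v\asymp\min\Big\{H,\ 1+\frac{\ln N}{\ln(e+\ln N)}\Big\}.
\]
An objective with $\varepsilon\le M^{-1/2}$ is as easy as a quadratic.

\emph{Quadratics need communication.} Take $\varepsilon=0$ and $\rho=M=H$ large. Communicating after every query gives a total progress of order $T$ accelerated steps. Communicating after every $H$ queries gives only order $T\ln H/(H\ln\ln H)$. So the dependence on $H$ cannot be removed, although the form it takes in \eqref{eq:source} is not optimal.

\emph{The factor $\log M$.} At $\varepsilon=1$ the class contains all $L$-smooth, $\mu$-strongly convex functions with $\norm{x_*}\le D$, and $v\asymp\max\{pH,\min\{1,pMH\}\}$. The better of the two baselines is then optimal however large $M$ is. This is the strong growth analogue of the conjecture in \cite{woodworth2021}. At $\varepsilon=0$ the same statement is false.

Our constants are large and not optimized, so Algorithm~\ref{alg:step} shows what is attainable and is not a practical proposal. We do not determine the rate when $\sigma>0$ and $pH>1+\ln N$. The lower bound uses a high dimension and an oracle that need not come from smooth convex sample losses. We leave open whether either restriction changes the answer.

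\appendix

\section{Notation}

Replacing $F(x)$ by $F(Dx)/(LD^2)$ and $g(x,z)$ by $g(Dx,z)/(LD)$, we assume $L=D=1$ in all proofs. This preserves $\varepsilon$ and $\rho$, and now $\mu\le1/2$. Put
\[
h=pH,\qquad V(\ell)=1+h+\frac{\ell}{\ln(e+\ell/h)}\quad(\ell\ge0),
\]
so that $v=\min\{H,Mh,V(\ln N)\}$. For a set $S$ of coordinates, $[u]_S$ is $u$ with the coordinates outside $S$ set to zero. For a random vector, $\rms X=(\E\norm X^2)^{1/2}$. The Chebyshev polynomial of degree $j$ is $\Ch_j$. Auxiliary symbols in the lower-bound proofs are independent of those in the upper-bound proofs.

\section{Basic facts}

\begin{lemma}[Binomial tails]\label{lem:binom}
Let $Z,Z_1,\dots,Z_M$ have law $\mathrm{Bin}(H,p)$.
\begin{itemize}
\item[(a)] $\E\max_mZ_m\le\min\{H,\,Mh,\,2V(\ln M)\}$.
\item[(b)] If $\ell\ge0$ and $J=\lceil30V(\ell)\rceil$, then $\Prob(Z\ge J-1)\le e^{-\ell}/(256J^2)$.
\end{itemize}
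\end{lemma}
\begin{proof}
For $t=\ln(e+\ell/h)\ge1$ we have $\E e^{tZ}\le e^{h(e^t-1)}\le e^{2h+\ell}$.

(a) The first two bounds are immediate. With $\ell=\ln M$, Jensen's inequality gives $t\,\E\max_mZ_m\le\ln(M\E e^{tZ})\le2h+2\ell$, which implies the third.

(b) Since $tV(\ell)\ge t+h+\ell$ and $J/2\ge2V(\ell)$, we have $t(J-1)\ge2h+2\ell+J/2$. Markov's inequality bounds the probability by $e^{-\ell-J/2}$. Finally, $e^{J/2}\ge256J^2$ for $J\ge30$. \qed
\end{proof}

\begin{lemma}[Extrapolation weights]\label{lem:poly}
Let $j\ge1$ be an integer, $\lambda>0$ and $1+\lambda\le\frac{j^2}{10}e^{2j\sqrt\mu}$. There is a polynomial $\pi(t)=\sum_{i=0}^{2j}\pi_i(1-t)^i$ with $\sum_i|\pi_i|\le49^j\lambda/2$ such that, for $t\in[\mu,1]$,
\[
|\lambda-(1+\lambda t)\pi(t)|\le\frac{\pi(t)}4,\qquad \pi(t)\ge\frac{\lambda}{2(1+\lambda)} .
\]
\end{lemma}
\begin{proof}
Define
\[
P(\tau)=\frac{1-\Ch_j(1-2\tau)}{2j^2\tau}\cdot\frac{\Ch_j\big(\frac{1+\mu-2\tau}{1-\mu}\big)}{\Ch_j\big(\frac{1+\mu}{1-\mu}\big)} .
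\]
This is a polynomial of degree $2j-1$ with $P(0)=1$. At $\tau=\sin^2\phi$ the first factor equals $\sin^2(j\phi)/(j^2\sin^2\phi)$, so it lies between $0$ and $\min\{1,1/(j^2\tau)\}$. The second factor has modulus at most $1$ on $[0,1]$. On $[\mu,1]$ its modulus is at most $2e^{-2j\sqrt\mu}$, because its denominator is at least $\frac12\big(\frac{1+\sqrt\mu}{1-\sqrt\mu}\big)^j$.

Put $\tau=(1+\lambda t)/(1+\lambda)$ and $\pi(t)=\lambda(1-P(\tau))/(1+\lambda t)$. This is a polynomial of degree $2j-2$. For $t\in[\mu,1]$ we have $\tau\in[\mu,1]$, and so $|P(\tau)|\le\frac1{5(1+\lambda t)}$. Hence
\[
\pi(t)\ge\frac{4\lambda}{5(1+\lambda t)}\ge4\lambda|P(\tau)|=4\,|\lambda-(1+\lambda t)\pi(t)|,
\]
which gives both inequalities.

On $[0,1]$ we have $|\pi|\le2\lambda$, so the coefficients of $\pi$ in the basis $\Ch_k(2(1-t)-1)$ have modulus at most $4\lambda$. By the three-term recurrence, the coefficients of $\Ch_k(2s-1)$ in powers of $s$ have absolute sum at most $7^k$. Thus $\sum_i|\pi_i|\le4\lambda\sum_{k\le2j-2}7^k\le49^j\lambda/2$. \qed
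\end{proof}

\section{Hard instance lemmas}

We build the gate, insert it into a chain, reduce arbitrary algorithms to a process on sets of coordinates, and bound the progress of that process. Let $\ee=(1,\dots,1)/\sqrt n\in\R^n$.

\begin{lemma}[Gate]\label{lem:gate}
Let $0<\delta\le1$ and $\theta=\delta^2/128$. Call $z\in\R^n$ sparse if it has at most $\theta n$ nonzero coordinates. There is a convex $2\delta$-smooth $\Psi:\R^n\to\R$ such that
\begin{equation}\label{eq:gate}
\Phi(z)=\tfrac12\inner{\ee}{z}^2-\tfrac\delta2\norm z^2+\Psi(z)
\end{equation}
satisfies $\nabla\Phi(z)=0$ for all sparse $z$, and $\nabla\Phi(z)=z$ for all $z\in\R\ee$.
\end{lemma}
\begin{proof}
Let $E$ be the union of the set of sparse vectors and the line $\R\ee$. These two sets meet only at $0$. Put $s(z)=\inner\ee z$ for sparse $z$ and $s(z)=0$ on the line. For $z\in E$ define
\[
\psi_z=\tfrac\delta2\norm z^2-\tfrac12s(z)^2,\qquad G_z=\delta z-s(z)\ee .
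\]
It suffices to find $\Psi$ with $\nabla\Psi(z)=G_z$ on $E$.

Let $z,w\in E$ and $r=\norm{z-w}$. Then $\psi_z-\psi_w-\inner{G_w}{z-w}=\frac\delta2r^2+\Delta$, where
\[
\Delta=\tfrac12s(w)^2-\tfrac12s(z)^2+s(w)\inner\ee{z-w}.
\]
Note that $\sqrt{2\theta}=\delta/8$. We claim that $|s(z)-s(w)|\le\delta r/8$ and $\Delta\ge-\delta r^2/8$.
\begin{itemize}
\item If both points are on the line, both quantities vanish.
\item If both are sparse, then $z-w$ has at most $2\theta n$ nonzero coordinates. So $|s(z)-s(w)|\le\sqrt{2\theta}\,r$, and $\Delta=-\frac12(s(z)-s(w))^2$.
\item Suppose that one point, $y$, is sparse and the other is on the line. Then $s(y)^2\le\theta\norm y^2$ and $r^2\ge\norm y^2-s(y)^2\ge\norm y^2/2$, so $|s(y)|\le\sqrt{2\theta}\,r$. If $y=z$, then $\Delta=-s(y)^2/2$. If $y=w$, then $\Delta\ge-|s(y)|r$.
\end{itemize}
The claim follows in each case, and it gives
\begin{equation}\label{eq:interp}
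\psi_z-\psi_w-\inner{G_w}{z-w}\ge\frac{3\delta}8r^2\ge\frac{(9\delta r/8)^2}{4\delta}\ge\frac{\norm{G_z-G_w}^2}{4\delta}.
\end{equation}

This is the interpolation condition of \cite{taylor,azagra}, and we include the short extension argument. The function
\[
\Theta(y)=\sup_{w\in E}\Big\{\inner wy-\psi_w+\frac{\norm{y-G_w}^2}{4\delta}\Big\}
\]
is lower semicontinuous and $\frac1{2\delta}$-strongly convex. By \eqref{eq:interp} with $z$ and $w$ exchanged, $\Theta(G_z)=\inner z{G_z}-\psi_z$ for $z\in E$. Hence $\Theta$ is proper, and $\Theta(y)\ge\inner zy-\psi_z$ shows that $z\in\partial\Theta(G_z)$. The conjugate $\Psi=\Theta^*$ is therefore finite, convex and $2\delta$-smooth, with $\nabla\Psi(z)=G_z$. \qed
\end{proof}

\paragraph{The chain.} We use two versions, both with $\Phi$ given by \eqref{eq:gate}.
\begin{itemize}
\item The \emph{plain} chain has $n=1$, $J=3$, $\delta=0$ and $\Psi=0$.
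\item The \emph{gated} chain, for $\varepsilon>0$, has $J=\lceil30V(\ln\varepsilon^{-2})\rceil$ and $\delta=\varepsilon/J$. It has $\theta$ and $\Psi$ from Lemma~\ref{lem:gate}, with $n=\lceil2\theta^{-2}\ln(2MK)\rceil$.
\end{itemize}
Fix $\alpha\in(0,1/2]$ with $\alpha\ge\mu$, and a multiple $I\ge KJ$ of $J$. Let $q\in(0,1)$ solve $(1-q)^2/q=16\alpha$, and let $a>0$ satisfy $a^2\sum_{i=1}^Iq^{2i}=1$.

The variable is $u=(u_1,\dots,u_I)$ with $u_i\in\R^n$, and we call $i$ the \emph{level}. Levels divisible by $J$ are \emph{hubs}, and there we require $u_i\in\R\ee$. A hub has the single coordinate $\inner\ee{u_i}$. Every other level has $n$ coordinates $(i,l)$, and we call $l\in\{1,\dots,n\}$ the \emph{path}. These coordinates identify the space isometrically with some $\R^{d_0}$. With the constant $u_0=a\ee$ and $z_i=u_i-u_{i-1}$, define
\begin{align*}
f_0(u)&=\frac1{16}\Big(\sum_{J\nmid i}\frac{\norm{z_i}^2}2+\sum_{J\mid i}\Phi(z_i)+\frac{1-q}2\norm{u_I}^2\Big),\\
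f(u)&=\frac\alpha2\norm u^2+f_0(u),
\end{align*}
where the sums run over $1\le i\le I$.

\begin{lemma}\label{lem:chain}
The function $f_0$ is $\frac12$-smooth and is the sum of a convex quadratic and a convex $\varepsilon$-smooth function. The minimizer of $f$ is given by $u_i^*=aq^i\ee$. It has norm $1$ and no zero coordinate.
\end{lemma}
\begin{proof}
The linear part of the map $u\mapsto(z_1,\dots,z_I,u_I)$ has norm at most $2$, and $\nabla\Phi$ has Lipschitz constant at most $1+3\delta\le2$. So $f_0$ is $\frac12$-smooth. In the same way, $R_0=\frac1{16}\sum_{J\mid i}\Psi(z_i)$ is convex and $\frac\delta2$-smooth, and $\delta\le\varepsilon$.

The difference $f_0-R_0$ is quadratic. To check its convexity we set $u_0=0$ and show that the resulting form is nonnegative. Let $i$ be a hub and let $\Pi$ be the projection onto $\ee^\perp$. Since $\Pi u_i=\Pi u_{i-J}=0$, we have $\Pi z_i=-\sum_{s=1}^{J-1}\Pi z_{i-s}$. As $\delta J\le1$,
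\[
\delta\norm{z_i}^2\le\inner\ee{z_i}^2+\sum_{s=1}^{J-1}\norm{z_{i-s}}^2 .
\]
Summing over the hubs proves nonnegativity.

At $u^*$ every $z_i$ lies in $\R\ee$, so $\nabla\Phi(z_i)=z_i$. The gradient of $f$ at each level $i$, including $i=I$, is then $\big(\alpha+\frac1{16}(2-q-q^{-1})\big)u_i^*=0$. \qed
\end{proof}

\paragraph{The discovery process.} A \emph{mask} $B$ is a random set of coordinates, drawn as follows. Toss $n$ independent coins with success probability $p$. Include all coordinates of path $l$ if coin $l$ succeeds, and all hubs if coin $1$ succeeds. Each coordinate thus lies in $B$ with probability $p$.

For a set $S$ of coordinates, let $\Gamma(S)$ be the union of the supports of $\nabla f(u)$ over all $u$ supported in $S$. Take independent masks $B^m_{k,t}$ for $0\le k<K$, $0\le t<H$ and $1\le m\le M$. Starting from $S_0=\emptyset$, define
\[
S^m_{k,0}=S_k,\qquad S^m_{k,t+1}=S^m_{k,t}\cup\big(\Gamma(S^m_{k,t})\cap B^m_{k,t}\big),\qquad S_{k+1}=\bigcup_mS^m_{k,H}.
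\]
These sets depend only on the masks.

\begin{lemma}[Reduction]\label{lem:reduction}
$\Err\ge\frac\alpha{16}\,\E\norm{u^*-[u^*]_{S_K}}^2$.
\end{lemma}
\begin{proof}
Let $U\in\R^{d\times d_0}$ be uniformly distributed among matrices with orthonormal columns, and put $F(x)=\frac\alpha2\norm x^2+f_0(U^\top x)$. By Lemma~\ref{lem:chain}, $F$ satisfies Assumption~1 with $x_*=Uu^*$.

\emph{Truncation.} Let $m_*\in(0,1]$ be the smallest modulus of a coordinate of $u^*$. For $\zeta\in(0,1]$, chosen below, put $\tau=\zeta\alpha m_*/(4\sqrt{d_0})\le m_*/2$. Given $x$, write $u=U^\top x$, and obtain $\tilde u$ by setting to zero the coordinates of $u$ of modulus at most $\tau\norm x$. With $r=\norm{x-x_*}$, we claim that
\begin{equation}\label{eq:trunc}
\norm{u-\tilde u}\le\zeta\alpha r\le\zeta\norm{\nabla F(x)} .
\end{equation}
The second inequality is strong convexity. The first is trivial if no coordinate is that small. Otherwise $r\ge m_*-\tau\norm x$, and always $r\ge\norm x-1$. Therefore
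\[
2r\ge r+m_*r\ge(m_*-\tau)\norm x\ge m_*\norm x/2,
\]
and $\norm{u-\tilde u}\le\tau\sqrt{d_0}\norm x\le\zeta\alpha r$.

\emph{The oracle.} Draw a mask $B$ and an independent Bernoulli variable $\xi$ with mean $p_0=1/(4MT)$. Return
\begin{equation}\label{eq:oracle}
g=\alpha(x-U\tilde u)+\frac1pU[\nabla f(\tilde u)]_B+\frac\xi{p_0}U\big(\nabla f_0(u)-\nabla f_0(\tilde u)\big).
\end{equation}
The mean of $g$ is $\alpha x+U\nabla f_0(u)=\nabla F(x)$. The middle term has variance $(1/p-1)\norm{\nabla f(\tilde u)}^2$, which depends only on the marginals of $B$. By $\nabla f(u)=U^\top\nabla F(x)$ and \eqref{eq:trunc},
\[
\E\norm{g-\nabla F(x)}^2\le\Big[\Big(\frac1p-1\Big)(1+\zeta)^2+\frac{\zeta^2}{p_0}\Big]\norm{\nabla F(x)}^2 .
\]
Since $1/p-1<\rho$, we can fix $\zeta$, independently of $d$ and $U$, so that the bracket is at most $\rho$. Then Assumption~2 holds for every $\sigma\ge0$.

\emph{Coupling.} Fix an algorithm, and condition on its seed and on all masks. Consider an auxiliary run in which query $(k,t,m)$ is answered by the first two terms of \eqref{eq:oracle}, with $B=B^m_{k,t}$ and with $\tilde u$ replaced by $[\tilde u]_{S^m_{k,t}}$. This answer is a function of the query and of the columns of $U$ indexed by $S^m_{k,t+1}$. By induction, query $(k,t,m)$ of this run is a function of the columns indexed by $S^m_{k,t}$. Likewise, its output is a function of the columns indexed by $S_K$.

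Let $x$ be one of these $MT+1$ points and let $S$ be the corresponding set. Given the columns indexed by $S$, any other column $U_\iota$ is uniform on a unit sphere in a space of dimension at least $d-d_0$. By Markov's inequality,
\[
\Prob\big(|\inner{U_\iota}x|>\tau\norm x\big)\le\frac1{\tau^2(d-d_0)} .
\]
Take $d\ge d_0+4(MT+1)d_0/\tau^2$. Then, with probability at least $3/4$, each of these points has $\tilde u$ supported in its set $S$. With probability at least $3/4$, all the variables $\xi$ vanish.

When both events occur, the true and auxiliary runs coincide, by induction on the queries. The vector $\tilde u$ belonging to $\hat x$ is then supported in $S_K$, and \eqref{eq:trunc} gives
\[
\norm{u^*-[u^*]_{S_K}}\le\norm{u^*-\tilde u}\le2\norm{\hat x-x_*}.
\]
So $F(\hat x)-F(x_*)\ge\frac\alpha8\norm{u^*-[u^*]_{S_K}}^2$ with conditional probability at least $1/2$. Take expectations, and fix a matrix $U$ for which the expected error is at least the resulting bound. \qed
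\end{proof}

Let $\lev(S)$ be the highest level that meets $S$, with $\lev(\emptyset)=0$.

\begin{lemma}[Progress]\label{lem:progress}
\begin{itemize}
\item[(a)] For the plain chain, $\E\lev(S_K)\le K\min\{H,Mh,2V(\ln M)\}$.
\item[(b)] For the gated chain, $\Prob(\lev(S_K)\le KJ)\ge1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Here $\lev(\Gamma(S))\le\lev(S)+1$, and a mask is empty unless its single coin succeeds. So a round raises $\lev$ by at most the maximum of $M$ variables with law $\mathrm{Bin}(H,p)$. Apply Lemma~\ref{lem:binom}(a).

(b) For a given round and device, let $Z_l(t)$ count the successes of coin $l$ in the first $t$ masks. By Lemma~\ref{lem:binom}(b),
\[
\Prob(Z_l(H)\ge J-1)\le\frac{\varepsilon^2}{256J^2}=\frac\theta2 .
\]
The paths are independent. By Hoeffding's inequality, the probability that more than $\theta n$ of them have $Z_l(H)\ge J-1$ is at most $e^{-n\theta^2/2}\le1/(2MK)$. So, with probability at least $1/2$, this happens in no round and on no device. On that event we prove $\lev(S_k)\le kJ$ by induction on $k$.

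Assume the bound for some $k<K$, and fix a device $m$. Let $\Omega_t$ consist of all coordinates of level at most $kJ$, together with those $(kJ+s,l)$ for which $1\le s\le\min\{J-1,Z_l(t)\}$. We show that $S^m_{k,t}\subseteq\Omega_t$ for all $t\le H$. This holds for $t=0$.

Let $u$ be supported in $\Omega_t$. Then $z_{(k+1)J}=-u_{kJ+J-1}$ is sparse, so $\nabla\Phi(z_{(k+1)J})=0$. All later $z_i$ vanish, as does $u_I$. Hence $\nabla f(u)$ is zero on all levels from $(k+1)J$ on. For $1\le s\le J-1$, its coordinate $(kJ+s,l)$ is a linear combination of the $l$-th entries of $u_{kJ+s-1}$, $u_{kJ+s}$ and $u_{kJ+s+1}$. It therefore vanishes if $s>Z_l(t)+1$.

Consequently the only coordinate of path $l$ outside $\Omega_t$ that can be added has $s=Z_l(t)+1\le J-1$. It is added only if coin $l$ succeeds, and then it lies in $\Omega_{t+1}$. This completes both inductions. \qed
\end{proof}

\section{Descent lemmas}

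Fix an instance satisfying Assumptions~1 and~2. A \emph{$(\lambda,s)$-step} is a procedure that takes any point $y$ and, using fresh queries, returns a square-integrable pair $(x^+,\hat g)$ such that
\begin{gather}
\rms{\lambda\nabla F(x^+)+x^+-y}\le\tfrac12\rms{x^+-y}+2\lambda s,\label{eq:step1}\\
\E[\hat g\mid x^+]=\nabla F(x^+),\qquad\E[\norm{\hat g}^2\mid x^+]\le2\norm{\nabla F(x^+)}^2+s^2.\label{eq:step2}
\end{gather}
The average of $b\ge\rho$ stochastic gradients at $x^+$ satisfies \eqref{eq:step2} with $s=\sigma/\sqrt b$. The next lemma is a stochastic version of the scheme in \cite{monteiro}.

\begin{lemma}[Outer loop]\label{lem:outer}
Let $\omega>0$. Suppose that a $(\lambda,s)$-step is available for every $0<\lambda\le16\omega^2e^{2\omega\sqrt\mu}$. Then $n\ge1$ such steps produce a point $x_n$ with
\[
\E[F(x_n)-F(x_*)]\le\frac8{n^2\omega^2}e^{-n\omega\sqrt\mu/2}+72\min\Big\{\frac s{\sqrt n},\frac{s^2}{\mu n}\Big\}.
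\]
\end{lemma}
\begin{proof}
The square of the right-hand side of \eqref{eq:step1} is at most $\rms{x^+-y}^2+8\lambda^2s^2$. Expanding the square of the left-hand side and using \eqref{eq:step2}, we get
\begin{equation}\label{eq:gain}
\E\inner{\nabla F(x^+)}{y-x^+}\ge\frac\lambda2\E\norm{\nabla F(x^+)}^2-4\lambda s^2\ge\frac\lambda4\big(\E\norm{\hat g}^2-17s^2\big).
\end{equation}

\emph{The scheme.} Given numbers $0=A_0<A_1<\dots<A_n$, put $a_k=A_{k+1}-A_k$, $\gamma_k=1+\mu A_k$ and $a_k'=a_k\gamma_k/\gamma_{k+1}$. From $x_0=w_0=0$, iterate
\begin{equation}\label{eq:outer}
\begin{gathered}
y_k=\frac{A_kx_k+a_k'w_k}{A_k+a_k'},\qquad\lambda_k=\frac{2a_k^2}{\gamma_{k+1}(A_k+a_k')},\\
(x_{k+1},\hat g_k)=\text{the result of a $(\lambda_k,s)$-step at }y_k,\\
\bar w_k=\frac{\gamma_kw_k+\mu a_kx_{k+1}}{\gamma_{k+1}},\qquad w_{k+1}=\bar w_k-\frac{a_k}{\gamma_{k+1}}\hat g_k .
\end{gathered}
\end{equation}
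Let $\mathcal L_k=A_k(F(x_k)-F(x_*))+\frac{\gamma_k}2\norm{w_k-x_*}^2$ and $g_k=\nabla F(x_{k+1})$. Strong convexity of $F$ gives
\begin{align*}
A_{k+1}(F(x_{k+1})-F(x_*))\le{}&A_k(F(x_k)-F(x_*))-\tfrac{\mu a_k}2\norm{x_{k+1}-x_*}^2\\
&+\inner{g_k}{A_k(x_{k+1}-x_k)+a_k(x_{k+1}-x_*)} .
\end{align*}
Since $\gamma_{k+1}=\gamma_k+\mu a_k$, convexity of the squared norm gives
\begin{align*}
\tfrac{\gamma_{k+1}}2\norm{w_{k+1}-x_*}^2\le{}&\tfrac{\gamma_k}2\norm{w_k-x_*}^2+\tfrac{\mu a_k}2\norm{x_{k+1}-x_*}^2\\
&-a_k\inner{\hat g_k}{\bar w_k-x_*}+\tfrac{a_k^2}{2\gamma_{k+1}}\norm{\hat g_k}^2 .
\end{align*}
Add these inequalities and take the expectation $\E_k$ given the past. Using \eqref{eq:step2}, the identity $a_k(x_{k+1}-\bar w_k)=a_k'(x_{k+1}-w_k)$, and then \eqref{eq:gain}, we obtain
\begin{align}
\E_k\mathcal L_{k+1}-\mathcal L_k&\le-(A_k+a_k')\E_k\inner{g_k}{y_k-x_{k+1}}+\frac{a_k^2}{2\gamma_{k+1}}\E_k\norm{\hat g_k}^2\notag\\
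&\le9s^2a_k^2/\gamma_{k+1}.\label{eq:lyap}
\end{align}

\emph{The weights.} Let $\beta_*=\frac{n\omega}2e^{n\omega\sqrt\mu/4}$ and $0<\beta\le\beta_*$. Take $A_k=\beta_k^2$, where $\beta_0=0$ and
\[
\beta_{k+1}-\beta_k=\Delta_k:=\min\big\{\omega e^{\omega\sqrt\mu}(1+\sqrt\mu\,\beta_k),\ \beta/n\big\}.
\]
We have $a_k\le2\beta_{k+1}\Delta_k$ and $\gamma_{k+1}(A_k+a_k')\ge\gamma_kA_{k+1}$. So $\lambda_k\le8\Delta_k^2/\gamma_k\le16\omega^2e^{2\omega\sqrt\mu}$, and all the required steps are available.

Next we check that $\beta/2\le\beta_n\le\beta$. The upper bound is clear. The increments are nondecreasing, so the lower bound holds if one of the first $k=\lceil n/2\rceil$ of them equals $\beta/n$. Suppose none does. If $\mu>0$, then
\[
1+\sqrt\mu\,\beta_k=\big(1+\omega\sqrt\mu\,e^{\omega\sqrt\mu}\big)^k\ge e^{k\omega\sqrt\mu},
\]
and $e^t-1\ge te^{t/2}$ for $t\ge0$ gives $\beta_k\ge\beta_*\ge\beta$. If $\mu=0$, then $\beta_k=k\omega\ge\beta_*$ directly.

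Finally, $a_k^2/\gamma_{k+1}\le4\Delta_k^2\min\{\beta^2,1/\mu\}$ and $\sum_k\Delta_k^2\le\beta\beta_n/n\le2A_n/n$. Summing \eqref{eq:lyap} and using $\mathcal L_0\le1/2$ yields
\[
\E[F(x_n)-F(x_*)]\le\frac2{\beta^2}+\frac{72s^2}n\min\Big\{\beta^2,\frac1\mu\Big\}.
\]
Take the better of $\beta^2=\beta_*^2$ and, if $s>0$, $\beta^2=\min\{\beta_*^2,\sqrt n/(6s)\}$. \qed
\end{proof}

\begin{lemma}[Gradient step]\label{lem:grad}
Two successive batches of size $b\ge16\rho$ give a $(\lambda,\sigma/\sqrt b)$-step for every $0<\lambda\le1/4$. Hence Lemma~\ref{lem:outer} applies with $\omega=1/10$.
\end{lemma}
\begin{proof}
Let $G=\nabla F(y)$, let $\hat G$ be the average of the first batch, taken at $y$, and put $x^+=y-\lambda\hat G$. The second batch gives $\hat g$. With $s=\sigma/\sqrt b$, we have $\rms{\hat G-G}\le s+\frac14\norm G\le s+\frac14\rms{\hat G}$. The vector on the left of \eqref{eq:step1} equals $\lambda(\nabla F(x^+)-G)+\lambda(G-\hat G)$. Its root mean square is at most $(\lambda+\frac14)\rms{x^+-y}+\lambda s$. The last claim follows from $0.16\,e^{0.2}<1/4$. \qed
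\end{proof}

\begin{lemma}[Extrapolated step]\label{lem:extra}
Let $j$ be an integer with $5\le j\le H/2$. Put $\Lambda=1+j/h$, and suppose that $(e^{13}\Lambda)^j\le\sqrt N$. Let $\omega=j/20$ and $s=\sigma/\sqrt{MH}$. For every $0<\lambda\le16\omega^2e^{2\omega\sqrt\mu}$, Algorithm~\ref{alg:step} with the weights of Lemma~\ref{lem:poly} is a $(\lambda,s)$-step.
\end{lemma}
\begin{proof}
As $j\ge5$, we have $1+\lambda\le\frac{2j^2}{25}e^{2j\sqrt\mu}$, so Lemma~\ref{lem:poly} applies. This also gives $40(1+\lambda)^2\le j^4e^{4j}\le e^{6j}$. Put $\nu=N^{-1/2}=\max\{\varepsilon,M^{-1/2}\}$ and $\chi=\nu(784\Lambda)^j$. Since $784<e^7$, the hypothesis gives
\begin{equation}\label{eq:small}
(1+\lambda)^2\chi\le1/40 .
\end{equation}
From $\rho\le1/p$ we get $\rho/(MH)\le\nu^2\Lambda\le1$, so \eqref{eq:step2} holds. The local batch size $b=\lfloor H/(2j)\rfloor$ is at least $H/(4j)$, so $\rho/b\le4\Lambda$.

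Let $\mA=\nabla^2Q+\mu_R\mI$. The function $R-\frac{\mu_R}2\norm\cdot^2$ is convex and $\varepsilon$-smooth, and $F$ is $1$-smooth. Hence $\mu\mI\preceq\mA\preceq\mI$ and, with $G=\nabla F(y)$,
\begin{equation}\label{eq:linear}
\norm{\nabla F(x)-G-\mA(x-y)}\le\varepsilon\norm{x-y}\qquad\text{for all }x.
\end{equation}
Put $X=\rms{\hat G}+s$, so that $X\ge\norm G+s$. Also, $\rms{\hat G-G}\le s+\nu\sqrt\Lambda\norm G\le s+\chi X$.

\emph{One device.} The vectors $w_i^m=(x_i^m-y)/\sqrt{MH}$ satisfy $w_0^m=\hat G$ and
\[
w_{i+1}^m=(\mI-\mA)w_i^m-\eta_i^m-\xi_i^m,
\]
where
\[
\eta_i^m=\frac{\nabla F(x_i^m)}{\sqrt{MH}}-\mA w_i^m,\qquad\xi_i^m=\frac{g_i^m-\nabla F(x_i^m)}{\sqrt{MH}} .
\]
Let $W_i=\rms{w_i^m}+X$, which does not depend on $m$. By \eqref{eq:linear}, $\rms{\eta_i^m}\le\nu W_i$. By Assumption~2 and smoothness,
\[
\rms{\xi_i^m}\le s+2\sqrt\Lambda\,\big(\rms{w_i^m}+\norm G\big)\le2\sqrt\Lambda\,W_i .
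\]
Therefore $W_{i+1}\le4\sqrt\Lambda\,W_i$, and $W_i\le2X(4\sqrt\Lambda)^i$.

\emph{Averaging.} A bar denotes the average over devices. Given the iterates at step $i$, the vectors $\xi_i^m$ are independent and centered, so $\rms{\bar\xi_i}\le2\nu\sqrt\Lambda\,W_i$. Also $\rms{\bar\eta_i}\le\nu W_i$. Since $\norm{\mI-\mA}\le1$, for $i\le2j$ we obtain
\[
\rms{\bar w_i-(\mI-\mA)^i\hat G}\le3\nu\sqrt\Lambda\sum_{k<i}W_k\le2\nu X(16\Lambda)^j .
\]
The bound on $\sum_i|\pi_i|$ now gives
\[
y-x^+=\sum_i\pi_i\bar w_i=\pi(\mA)\hat G+\Delta,\qquad\rms\Delta\le\lambda\chi X .
\]

\emph{The residual.} By \eqref{eq:linear}, $\nabla F(x^+)=G-\mA(y-x^+)+\eta$ with $\norm\eta\le\nu\norm{y-x^+}$. So $r=\lambda\nabla F(x^+)+x^+-y$ can be written as
\[
r=\big[\lambda\mI-(\mI+\lambda\mA)\pi(\mA)\big]\hat G+\lambda(G-\hat G)-(\mI+\lambda\mA)\Delta+\lambda\eta .
\]
Put $Y=\rms{\pi(\mA)\hat G}$ and $Z=\rms{y-x^+}$. By Lemma~\ref{lem:poly}, the first term has root mean square at most $Y/4$, and $\lambda X\le2(1+\lambda)Y+\lambda s$. With \eqref{eq:small}, the latter gives
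\[
(1+\lambda)\lambda\chi X\le\frac Y{20}+\frac{\lambda s}{40}.
\]
Thus $Y\le Z+\lambda\chi X$ implies $Y\le\frac{20}{19}Z+\frac{\lambda s}{38}$. Since $\lambda\nu\le1/40$, we conclude that
\begin{align*}
\rms r&\le\frac Y4+\lambda s+2(1+\lambda)\lambda\chi X+\frac Z{40}\\
&\le\frac7{20}Y+\frac{21}{20}\lambda s+\frac Z{40}\le\frac Z2+2\lambda s .
\end{align*}
This is \eqref{eq:step1}. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}

\begin{proof}
It suffices to bound $\Err$ from below by each of the two terms separately.

\emph{The optimization term.} If $v$ equals $H$, $Mh$ or $V(\ln M)$, we use the plain chain. Then $\E\lev(S_K)\le2Kv$ by Lemma~\ref{lem:progress}(a). Otherwise $\varepsilon>0$ and $v=V(\ln\varepsilon^{-2})$, and we use the gated chain, for which $J\le31v$. By Markov's inequality in the first case and Lemma~\ref{lem:progress}(b) in the second,
\[
\Prob\big(\lev(S_K)\le i_0\big)\ge1/2,\qquad i_0=\lfloor31Kv\rfloor .
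\]
Take $\alpha=\max\{\mu,(250(1+Kv))^{-2}\}$, and take $I$ so large that $q^{2(I-i_0)}\le1/2$. The squared norm of $u^*$ on the levels above $i_0$ is
\[
\frac{q^{2i_0}-q^{2I}}{1-q^{2I}}\ge\frac{q^{2i_0}}2 .
\]
Moreover, $16\alpha=4\sinh^2(\frac12\ln q)\ge\ln^2q$, so $q\ge e^{-4\sqrt\alpha}$. Lemma~\ref{lem:reduction} now gives
\[
\Err\ge\frac\alpha{64}e^{-248Kv\sqrt\alpha}\ge\frac{e^{-1-248Kv\sqrt\mu}}{64\cdot250^2\,(1+Kv)^2}.
\]

\emph{The statistical term.} This is the classical two-point argument. Let $\sigma>0$ and $s_0=\sigma/(2\sqrt{MT})$. On $\R$, consider $F_\pm(x)=\frac a2(x\mp r)^2$ with additive Gaussian gradient noise of variance $\sigma^2$. Choose
\[
(a,r)=\begin{cases}(1,1)&\text{if }s_0\ge1,\\(s_0,1)&\text{if }\mu\le s_0<1,\\(\mu,s_0/\mu)&\text{if }s_0<\mu.\end{cases}
\]
Both instances satisfy the assumptions, and $ar\le s_0$. By the chain rule, the Kullback--Leibler divergence between the two laws of the transcript is $2MTa^2r^2/\sigma^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So for one of the instances, $\hat x$ is at distance at least $r$ from the minimizer with probability at least $1/4$. Hence
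\[
\Err\ge\frac{ar^2}8=\frac18\min\Big\{1,s_0,\frac{s_0^2}\mu\Big\}\ge\frac\Sigma{32}.
\]
This proves the theorem. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}

\begin{proof}
Put $\ell=\ln N$ and
\[
v_1=\min\{1,Mh\},\qquad v_2=h,\qquad v_3=\min\Big\{H,\frac\ell{\ln(e+\ell/h)}\Big\}.
\]
Call $v_i$ \emph{attained} if the bound of the theorem holds with $v_i$ in place of $v$. The output $x_0$ has error at most $1/2$. This accounts for the first entry of $\Sigma$, and it shows that $v_i$ is attained whenever $Kv_i\le34$. Otherwise it suffices to apply Lemma~\ref{lem:outer} with $n\omega\ge c(1+Kv_i)$ and $s^2/n\le C\sigma^2/(MT)$.

\emph{The speed $v_1$ is attained.} Use Lemma~\ref{lem:grad}, and let all devices collect each batch together over $k_0=\lceil16\rho/(MH)\rceil\le17/v_1$ rounds. If $Kv_1>34$, there is time for $n=\lfloor K/(2k_0)\rfloor\ge K/(4k_0)\ge Kv_1/68$ steps. Then $s^2/n\le4\sigma^2/(MT)$.

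\emph{The speed $v_2$ is attained if $\sigma=0$.} Use Lemma~\ref{lem:grad} on one device, with $b=\lceil16\rho\rceil\le17/p$. If $Kv_2>34$, there is time for $n=\lfloor T/(2b)\rfloor\ge Kv_2/68$ steps, and $s=0$.

\emph{The speed $v_3$ is attained if $v_3\ge140$.} Let $j=\lfloor v_3/28\rfloor$, so that $5\le j\le H/2$. Since $j\le\ell$, we have $\Lambda=1+j/h\le e+\ell/h$, and
\[
2j(13+\ln\Lambda)\le28j\ln(e+\ell/h)\le\ell .
\]
So Lemma~\ref{lem:extra} applies. There is time for $n=\lfloor K/3\rfloor\ge K/6$ steps with $\omega=j/20\ge cv_3$, and $s^2/n\le6\sigma^2/(MT)$.

It remains to check that $v$ is at most a constant times some attained speed. If $Mh\le1$, then $v\le v_1$. Suppose that $Mh>1$. Then $v_1=1$ and $v\le v_1+v_2+v_3$. Either $v_3$ is attained or $v_3<140v_1$, which settles the case $\sigma=0$.

Now let $h\le1+\ell$. If $h>2$, then $t=\ell/h\ge1/2$, and
\[
\frac\ell{\ln(e+\ell/h)}\ge\frac{ht}{1+t}\ge\frac h3 .
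\]
Since also $h\le H$, we get $v_2\le2v_1+3v_3$ for every such $h$. The single-device method is therefore not needed, and the bound holds for all $\sigma\ge0$. \qed
\end{proof}

\end{document}
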